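# The best possible Hoeffding exponent for $U$-statistics and $U$-empiricals of degree two, and for small thresholds in every degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a $U$-statistic of i.i.d. observations whose symmetric kernel has degree $m$, values in $[0,1]$ and mean $p$. Hoeffding's inequality bounds $P(U_n\ge t)$ with the exponent $k(t,p)/m$, where $k$ is binary relative entropy. For $m=2$ we determine the best exponent valid for all such kernels and all distributions. It equals
$$\min\{k(\sqrt t,\sqrt p),\ k(\sqrt{1-t},\sqrt{1-p})\},$$
and it exceeds Hoeffding's whenever $0<p<t<1$. The bound holds at every sample size, up to a factor $5$ and a shift of $1/n$ in $t$. The exponent is attained by one of two kernels on a two-point space. For degree two we deduce distribution-free confidence bands for $U$-empirical df's, and the exact worst-case exponents of Kolmogorov-Smirnov statistics with bounded continuous weights. For $m\ge3$ we prove the analogous formula for the limiting exponent when $p<t\le t_0$, where $t_0>0$ is an absolute constant. The remaining range is left as a conjecture.

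*AMS subject classifications.* 60F10, 60E15, 62G15, 05C35.

*Key words and phrases.* Large deviations, $U$-statistics, $U$-empirical df's, Hoeffding's inequality, threshold graphs, Kolmogorov-Smirnov statistics.

## 1 Introduction

The mean of $n$ i.i.d. variables with values in $[0,1]$ and expectation $p$ reaches a level $t>p$ with probability at most $e^{-nk(t,p)}$, where
$$k(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$
Bernoulli variables show that this exponent cannot be improved. The same function $k$ governs the large deviations of the classical empirical df, and hence of sample quantiles and Kolmogorov-Smirnov statistics.

For $U$-statistics of degree $m$, Hoeffding (1963) obtained the bound $\exp\{-\lfloor n/m\rfloor k(t,p)\}$ by averaging over disjoint blocks of observations. Helmers, Janssen and Serfling (1988) carried the method over to $U$-empirical df's. Later refinements use additional information such as variances (Arcones (1995); Giné, Latała and Zinn (2000)), or replace $\lfloor n/m\rfloor$ by $n/m$ (Wang, Guo and Ramon (2017); Ai, Chen, Kuželka and Wang (2026)). We know of no earlier determination of the best exponent when only the range and the mean of the kernel are given.

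For a fixed kernel and distribution, the large deviation principle is available from Eichelsbacher and Löwe (1995), Serfling and Wang (1998) and Eichelsbacher and Schmock (2002). Serfling and Wang treat in particular the empirical df of the kernel values, generalized $L$-statistics and weighted Kolmogorov-Smirnov statistics; see also Nikitin (2010). Their rate function is a nonconvex entropy minimization. For $m\ge2$ it depends on the kernel and on the unknown distribution, and not merely on the df being estimated. A distribution-free procedure therefore needs the smallest value that this rate can take. The purpose of this paper is to find that value.

We now fix the setting. Let $X_1,X_2,\ldots$ be i.i.d. with law $P$ on an arbitrary measurable space $S$. A *kernel* of degree $m$ is a symmetric measurable function $h$ on $S^m$, with values in $[0,1]$ except in Section 3.3. Its mean is $P^m(h)=\int h\,dP^m$. We write $U_n$ for the average of $h(X_{i_1},\ldots,X_{i_m})$ over distinct indices, and $V_n$ for the average over all indices. Relative entropy is denoted by $K(Q,P)$. For $0<p<t\le1$, put
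$$\pi^{(m)}_n(p,t)=\sup\{P(U_n\ge t):\ P^m(h)=p\},$$
where the supremum is over all $S$, $P$ and $h$.

Two kernels on $S=\{0,1\}$ play a special role: the *clique kernel* $\min(x_1,\ldots,x_m)$ and the *star kernel* $\max(x_1,\ldots,x_m)$. In each case $P$ is chosen to make the mean $p$. If the sample contains $N$ ones, their $U$-statistics are $\binom Nm/\binom nm$ and $1-\binom{n-N}m/\binom nm$. Binomial large deviations therefore give
$$\liminf_{n\to\infty}n^{-1}\log\pi_n^{(m)}(p,t)\ge-\Psi_m(p,t),\tag{1}$$
where
$$\Psi_m(p,t)=\min\big\{k(t^{1/m},p^{1/m}),\ k((1-t)^{1/m},(1-p)^{1/m})\big\}.$$
We use this formula for all $p,t\in[0,1]$ and write $\Psi=\Psi_2$.

Our main result, Theorem 3.1, says that in degree two no kernel has a smaller exponent. For all $n\ge2$ and $0<p<t\le1$,
$$P(U_n\ge t+1/n)\le5e^{-n\Psi(p,t)},\qquad \lim_{n\to\infty}n^{-1}\log\pi_n^{(2)}(p,t)=-\Psi(p,t).$$
Corollary 3.1 deduces an improvement of Hoeffding's exponent in every even degree, a sharp entropy inequality, and a bound on the number of dense subgraphs of a graph. Theorem 3.2 shows that $\Psi_m$ is the optimal exponent in every degree when $t\le t_0$, with $t_0$ independent of $m$. We do not settle $m\ge3$ for larger $t$ (Conjecture 3.1). Theorem 3.3 treats $U$-empirical df's of degree two.

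Section 2 contains the tools for degree two. The reduction to threshold graphs uses the classical shifting operation (see Frankl (1987)). Related reductions were used for clique densities by Huang, Linial, Naves, Peled and Sudakov (2016), and for homomorphism densities by Blekherman and Patel (2020). The main new step is that $\Psi$ satisfies two differential inequalities and a monotonicity property, which together permit an exact induction on the sample size.

## 2 Preliminary results, including the bound for threshold kernels

In this section $m=2$. We use the one-sided exponent $\Lambda(p,t)$, equal to $0$ for $t\le p$, to $\Psi(p,t)$ for $p<t\le1$, and to $\infty$ for $t>1$. Subscripts $p$ and $t$ denote partial derivatives, and $u=-\Lambda_p$.

### 2.1 Properties of the exponent

Put $x=\sqrt t$, $y=\sqrt p$, $\bar x=\sqrt{1-t}$, $\bar y=\sqrt{1-p}$, and let $A=k(x,y)$, $B=k(\bar x,\bar y)$. Then
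$$-A_p=\frac{x-y}{2y^2(1-y)},\qquad -B_p=\frac{\bar y-\bar x}{2\bar y^2(1-\bar y)},\qquad A_t=\frac{\lambda_A}{2x},\qquad B_t=\frac{\lambda_B}{2\bar x},\tag{2}$$
where
$$\lambda_A=\log\frac{x(1-y)}{y(1-x)},\qquad \lambda_B=\log\frac{\bar y(1-\bar x)}{\bar x(1-\bar y)}.$$

**Lemma 2.1** *Let $0<p<1$.*

*(a) There is $t_*=t_*(p)$ such that $B<A$ for $p<t<t_*$ and $A<B$ for $t_*<t<1$. If $p\ge1/2$ then $t_*=p$. If $p<1/2$ then $1/2<t_*<16/25$. For each $t$ there is at most one $p<t$ with $t_*(p)=t$.*

*(b) On $\{t<1,\ t\ne t_*\}$ the function $u(p,t)$ is nondecreasing in $t$, and*
$$\exp\{\Lambda+2(j-t)\Lambda_t\}\le1+2(j-p)u,\qquad j=0,1.\tag{3}$$

*(c) If $p<t<t'<1$ and $t,t'\neq t_*$, then $\Lambda_t(p,t)\le4\Lambda_t(p,t')$.*

**Proof.** (a) Parametrize $p$ increasingly by $z\in(0,\infty)$ through
$$y=\frac{z+z^2/2}{1+z+z^2/2},\qquad \bar y=\frac{1+z}{1+z+z^2/2},$$
and parametrize $t$ by $w$ in the same way. The values $\sqrt2$ and $2$ of the parameter correspond to $1/2$ and $16/25$. Up to a term depending only on $t$,
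$$B-A=(x+2\bar x-2)\log z+x\log(1+z/2)-\bar x\log(1+z).$$
Put $s^\dagger=(2+s)/(1+s)$ and $W=1+w+w^2/2$. Differentiating in $z$ and factoring gives
$$\partial_z(B-A)=-\frac{(w-z)(w-z^\dagger)}{Wz(2+z)}.$$
Since $A=B=0$ at $z=w$, we obtain, for $z<w$,
$$W(B-A)=\Delta(z,w):=\int_z^w(w-s)(w-s^\dagger)\,d\nu(s),\qquad d\nu(s)=\frac{ds}{s(2+s)}.$$

The map $s\mapsto s^\dagger$ is decreasing, is less than $2$, and fixes $\sqrt2$. Hence $\Delta<0$ if $w\le\sqrt2$, and $\Delta>0$ if $w\ge2$ or $z\ge\sqrt2$.

Suppose $\Delta(z,w)=0$. Then $w-s^\dagger$ changes from negative to positive at some $s_0\in(z,w)$. In particular $w<z^\dagger$, so $\partial_z\Delta>0$. Moreover
$$(w-s_0)\int_z^w(w-s^\dagger)\,d\nu\ \ge\ \Delta=0,$$
and therefore
$$\partial_w\Delta=\int_z^w\{(w-s)+(w-s^\dagger)\}\,d\nu>0.$$
Thus every zero of $\Delta$ is a strict upcrossing in each variable, which proves (a). We also record that $-A_p>-B_p$ at $t=t_*(p)$ when $p<1/2$.

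(b) For $t\le p$ both sides of (3) equal $1$. By (2), $-A_p$ and $-B_p$ increase with $t$ and vanish at $t=p$. We have just seen that $u$ jumps upward at $t_*$. This proves the monotonicity.

Next consider (3) with $A$ in place of $\Lambda$, for arbitrary $p,t\in(0,1)$. For $j=0$ both sides equal $(1-x)/(1-y)$. For $j=1$ put $\alpha=(1-x)/x$ and $\beta=(1-y)/y$. Using $A=\log(x/y)-(1-x)\lambda_A$, we find that the two sides are
$$\frac xy\Big(\frac\beta\alpha\Big)^{\alpha}\qquad\text{and}\qquad\frac xy\,(1+\beta-\alpha).$$
By Bernoulli's inequality the first is at most the second if $\alpha\le1$, that is, if $t\ge1/4$.

So $A$ satisfies both inequalities for $t\ge1/4$. The substitution $(p,t,j)\mapsto(1-p,1-t,1-j)$ shows that $B$ satisfies both for $t\le3/4$. By (a), these ranges cover the regions where $\Lambda=A$ and $\Lambda=B$.

(c) The functions $\lambda_A$ and $B_t$ increase with $t$, so the claim is clear if $t'<t_*$. If $t'>t_*$, then $\Lambda_t(p,t')\ge\lambda_A(p,t)/2$, and it suffices to prove $\Lambda_t\le2\lambda_A$ at $(p,t)$. For $t>t_*$ this follows from $x\ge1/\sqrt2$. For $t<t_*$ it follows from $\bar x\ge3/5$ and
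$$\lambda_B=\log\frac{w^2(1+z)}{z^2(1+w)}\le2\log\frac wz\le2\log\frac{w(2+w)}{z(2+z)}=2\lambda_A.\qquad\square$$

### 2.2 Threshold kernels

Let $D\subset[0,1]$ be a finite union of intervals. The *threshold kernel* $h_D(s,s')=1_D(\max(s,s'))$ is always taken with the uniform law on $[0,1]$. Its mean is $p_D=\int_D2s\,ds$. In terms of the order statistics,
$$n^2V_n=\sum_{i=1}^n(2i-1)1_D(X_{(i)}).$$

**Lemma 2.2** *For every threshold kernel, every $n\ge1$ and every real $t$,*
$$P(V_n\ge t)\le e^{-n\Lambda(p_D,t)}.$$

**Proof.** Write $F_n=e^{-n\Lambda}$. We first show that for $n\ge2$, $0<p<1$, $0<t\le1$, $t\ne t_*(p)$ and $j\in\{0,1\}$,
$$F_{n-1}(p,t^{(j)})\le F_n(p,t)\{1+2(j-p)u(p,t)\},\qquad t^{(j)}=j+(t-j)\frac{n^2}{(n-1)^2}.\tag{4}$$

If $t=1$, then $F_n=p^{n/2}$ and $u=1/(2p)$, and (4) is immediate. Let $t<1$. The right side of (4) is positive by (3), so we may assume $t^{(j)}\le1$. For real $v\in[n-1,n]$ put $t(v)=j+(t-j)n^2/v^2$. Except at finitely many $v$, (3) gives
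$$\frac d{dv}\,v\Lambda(p,t(v))=\{\Lambda+2(j-t(v))\Lambda_t\}(p,t(v))\le\log\{1+2(j-p)u(p,t(v))\}.$$
If $j=0$ then $t(v)\ge t$ and $j-p<0$. If $j=1$ then $t(v)\le t$ and $j-p>0$. In both cases the monotonicity of $u$ allows us to replace $u(p,t(v))$ by $u(p,t)$. Integration over $v$ yields (4).

For $0<r\le1$, let $G_n(r,t)$ be the probability that $V_n\ge t$ when the sample is uniform on $[0,r]$. Let
$$p(r)=r^{-2}\int_0^r2s1_D(s)\,ds.$$
We prove by induction on $n$ that $G_n(r,t)\le F_n(p(r),t)$ for all $r$ and $t$. Only $0<t\le1$ needs attention. For $n=1$,
$$G_1(r,t)=|D\cap[0,r]|/r\le\sqrt{p(r)}=F_1(p(r),1)\le F_1(p(r),t).$$

Let $n\ge2$, and let $(0,r_0)$ be the longest initial interval on which $1_D$ is a.e. constant. For $r\le r_0$ we have $p(r)\in\{0,1\}$, and the claim holds with equality. For $r>r_0$, conditioning on the largest observation gives, almost everywhere,
$$\frac d{dr}\,r^nG_n(r,t)=nr^{n-1}G_{n-1}(r,t^{(j)}),\qquad j=1_D(r).$$
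Here $0<p(r)<1$ and $rp'(r)=2(j-p(r))\neq0$. By Lemma 2.1(a), the function $r^nF_n(p(r),t)$ is continuous on $[r_0,1]$ and continuously differentiable except at finitely many points. Its derivative is
$$nr^{n-1}F_n(p(r),t)\{1+2(j-p(r))u(p(r),t)\}.$$
By (4) and the induction hypothesis, this is at least the derivative of $r^nG_n(r,t)$. Integration from $r_0$ completes the induction. $\square$

### 2.3 General kernels

Put $\tilde U_n=n^{-2}\sum_{i\ne j}h(X_i,X_j)=(1-1/n)U_n$.

**Lemma 2.3** *For every kernel of degree two with mean $p\in(0,1)$, and every $n\ge2$,*
$$E(\tilde U_n-s)_+\le\int_s^1e^{-n\Lambda(p,v)}\,dv,\qquad0\le s\le1.\tag{5}$$

**Proof.** Denote the right side by $\Gamma(p)$. For a graph $G$ on $\{1,\ldots,N\}$, let $e_G(R)$ be the number of edges inside $R$. Put
$$\phi(G)=E\big(2e_G(R)/n^2-s\big)_+,$$
where $R$ is a uniformly chosen $n$-set.

Form a random graph $G$ by joining $i$ and $j$ with probability $h(X_i,X_j)$, independently given $X_1,\ldots,X_N$. Jensen's inequality gives $E(\tilde U_n-s)_+\le E\phi(G)$. The edge density of $G$ tends to $p$ in probability as $N\to\infty$.

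For $i<j$, the shift from $j$ to $i$ replaces each edge $jl$ with $l\ne i$ by $il$, unless $il$ is already an edge. It preserves $e_G(R)$ when $R$ contains both or neither of $i,j$. If $R_0$ contains neither, it preserves the sum $e_G(R_0\cup\{i\})+e_G(R_0\cup\{j\})$, and the new first term is at least as large as both old terms. By convexity, $\phi$ does not decrease.

Every nontrivial shift lowers the sum of the endpoints of the edges. So finitely many shifts lead to a graph $G^*$ that is fixed by all shifts, has the same number of edges, and satisfies $\phi(G^*)\ge\phi(G)$.

In $G^*$, either $1N$ is an edge and vertex $1$ is adjacent to every other vertex, or vertex $N$ is isolated. Remove that vertex and repeat. After relabelling, each vertex is then adjacent to all or to none of its predecessors. Let $D$ be the union of the cells $((i-1)/N,i/N]$ over the vertices $i$ of the first kind. For points in distinct cells, $h_D$ is the adjacency function of $G^*$. Also $p_D$ differs from the edge density by $O(1/N)$.

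With probability at least $1-n^2/N$, a sample of $n$ uniform points occupies distinct cells, and these cells then form a uniform $n$-set. Since $\tilde U_n\le V_n$, Lemma 2.2 gives $\phi(G^*)\le\Gamma(p_D)+n^2/N$. The function $\Gamma$ is bounded and is continuous at $p$, so (5) follows on letting $N\to\infty$. $\square$

The next step, from (5) to a tail bound, is of the type used by Pinelis (1998) and Bentkus (2004). Our tail function need not be log-concave, and Lemma 2.1(c) serves in place of that property.

**Lemma 2.4** *Let $0<p<t\le1$. Any random variable $Y$ that satisfies (5) in place of $\tilde U_n$ has $P(Y\ge t)\le5e^{-n\Psi(p,t)}$.*

**Proof.** Let $\tau$ be the inverse of $n\Lambda(p,\cdot)$ on $[p,1]$, extended by the value $1$ beyond $n\Lambda(p,1)$. It is absolutely continuous. By Lemma 2.1(c), $\tau'(v')\le4\tau'(v)$ for almost all $v<v'$.

Write $P(Y\ge t)=e^{-a}$, where we may assume $a<\infty$. Taking $s=\tau(a)$ in (5) gives
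$$t-\tau(a)\le\int_0^\infty e^{-v}\tau'(a+v)\,dv.$$
Let $c=\log5$, and let $\mu$ be the essential infimum of $\tau'$ on $(a,a+c)$. Then
$$t-\tau(a+c)\le\int_c^\infty e^{-v}\tau'(a+v)\,dv-\int_0^c(1-e^{-v})\tau'(a+v)\,dv\le\mu(1+3e^{-c}-c)\le0,$$
because $\log5>8/5$. Hence $n\Psi(p,t)\le a+c$. $\square$

## 3 Optimal exponents for $U$-statistics, $U$-empiricals and related functionals

### 3.1 Kernels of degree two

**Theorem 3.1** *Let $0<p<t\le1$.*

*(i) For every $P$, every kernel $h:S^2\to[0,1]$ with mean $p$, and every $n\ge2$,*
$$P(\tilde U_n\ge t)\le5e^{-n\Psi(p,t)}.$$
*In particular, this bound holds for $P(U_n\ge t+1/n)$ and for $P(V_n\ge t+1/n)$.*

*(ii) We have*
$$\lim_{n\to\infty}n^{-1}\log\pi_n^{(2)}(p,t)=-\Psi(p,t).$$
*The star kernel attains this exponent for $t\le t_*(p)$, and the clique kernel attains it for $t\ge t_*(p)$.*

**Proof.** Part (i) follows from Lemmas 2.3 and 2.4, since $U_n$ and $V_n$ are both at most $\tilde U_n+1/n$. Part (ii) follows from (i), the continuity of $\Psi(p,\cdot)$, the lower bound (1) and Lemma 2.1(a). $\square$

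Since $\Psi(1-p,1-t)=\Psi(p,t)$, passing to $1-h$ gives the same statements for lower tails. In particular, $P(U_n\le t-1/n)\le5e^{-n\Psi(p,t)}$ for $0\le t<p<1$.

**Corollary 3.1** *(i) Let $m=2r$ and $n'=\lfloor n/r\rfloor\ge2$. For a kernel $h:S^m\to[0,1]$ with mean $p$, and $0<p<t\le1$,*
$$P(U_n\ge t+1/n')\le5e^{-n'\Psi(p,t)}.$$

*(ii) For all probability measures $P,Q$ on $S$ and all measurable $h:S^2\to[0,1]$,*
$$K(Q,P)\ge\Psi\big(P^2(h),Q^2(h)\big).$$

*(iii) Let a graph have $N$ vertices and $pN^2/2$ edges, and let $0<p<t\le1$ and $n\ge2$. At most $5(N^n/n!)e^{-n\Psi(p,t)}$ sets of $n$ vertices span $tn^2/2$ or more edges.*

**Proof.** (i) Permute the sample and form $n'$ disjoint blocks of size $r$. Then $h$ is a kernel of degree two on the blocks, and $U_n$ is the average over permutations of the resulting $U$-statistics. By convexity, $(1-1/n')U_n$ satisfies (5) with $n'$ in place of $n$. Apply Lemma 2.4.

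(ii) Symmetrizing $h$ changes neither mean. We may assume $K(Q,P)<\infty$ and, passing to $1-h$ if necessary, $0<p=P^2(h)<Q^2(h)$. For $p<t<Q^2(h)$, the event $E_n=\{U_n\ge t\}$ has $Q^n(E_n)\to1$. The data processing inequality gives
$$nK(Q,P)\ge-Q^n(E_n)\log P^n(E_n)-\log2.$$
Apply Theorem 3.1 and let $t\uparrow Q^2(h)$.

(iii) Apply Theorem 3.1(i) to the adjacency kernel under the uniform law on the vertices. $\square$

**Remarks 3.1** (i) For $0<p<t<1$ we have $\Psi(p,t)>k(t,p)/2$. Indeed, $2k(x,y)$ is the relative entropy between two pairs of Bernoulli variables, and retaining only the product of the pair strictly lowers it when $x\ne y$ and $0<x<1$. So in even degree Hoeffding's upper-tail exponent is optimal only at $t=1$.

(ii) Corollary 3.1(ii) is sharp for the clique or the star kernel. It identifies the smallest value of the rate $\inf\{K(Q,P):Q^2(h)=t\}$ of Serfling and Wang (1998) over all pairs $(P,h)$ of degree two with values in $[0,1]$ and mean $p$.

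(iii) Three classical extremal results appear on the boundary of the parameter range.

- At $t=1$, the value $e^{-n\Psi}=p^{n/2}$ is the Kruskal-Katona bound on clique densities.
- As $t\to p$, we have $\Psi\sim(t-p)^2/(8\zeta)$, where $\zeta=\max\{p^{3/2}-p^2,\ (1-p)^{3/2}-(1-p)^2\}$. This $\zeta$ is the largest limiting variance of the normalized degrees in a graph of density $p$, found by Ahlswede and Katona (1978).
- As $p\to0$, the ratio $\Psi/\log(1/p)$ tends to $\min\{\sqrt t/2,\ 1-\sqrt{1-t}\}$. This inverts the bound of Hoeffding and Shrikhande (1955) on the tail of a sum of two i.i.d. nonnegative variables. $\square$

### 3.2 Kernels of arbitrary degree

Threshold graphs have no equally simple counterpart for $m\ge3$, and we use a different argument.

**Theorem 3.2** *There is an absolute constant $t_0>0$ such that, for every $m\ge2$ and $0<p<t\le t_0$,*
$$\lim_{n\to\infty}n^{-1}\log\pi_n^{(m)}(p,t)=-k\big((1-t)^{1/m},(1-p)^{1/m}\big)=-\Psi_m(p,t).$$

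The proof rests on a comparison for sums, obtained by replacing one summand at a time as in Lindeberg's method. Put $\psi(s)=e^{-s}-1+s$.

**Lemma 3.1** *There is an absolute constant $\delta_0>0$ with the following property. Let $\ell>0$ and $0<a\le\delta_0/m$. Let $Z^*$ equal $\ell$ with probability $a$ and $0$ otherwise. Let $Z$ be integrable, with $EZ=EZ^*$ and $Ee^{-Z}=Ee^{-Z^*}$. Let $\Sigma$ and $\Sigma^*$ be sums of $m$ independent copies of $Z$ and of $Z^*$. Then*
$$EL(\Sigma)_+\le EL(\Sigma^*)_+,\qquad\text{where }L(s)=\psi(s)-\psi(s-\ell)=\ell-(e^\ell-1)e^{-s}.$$

**Proof.** Below, $C$ denotes absolute constants. Put $\delta=ma\le1/4$, $\lambda=\min(\ell,1)$ and $\rho(s)=\psi(|s|)$. We use the following elementary facts.

- The function $\rho$ is convex, is at most $\psi$, and is comparable to $\min(s^2,|s|)$.
- The ratio $\psi(s)/s^2$ decreases on $(0,\infty)$. Hence $\rho(cs)\le c^2\rho(s)$ for $c\ge1$, and $\ell\psi'(\ell)\le2\psi(\ell)$.
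- On an interval where a function has a bounded and Lipschitz derivative, its first-order Taylor remainder for an increment $v$ is at most $C\rho(v)$ in absolute value, with $C$ depending only on those two bounds. This applies to $\rho$ on $\mathbb R$ and to $\psi$ on $[0,\infty)$.

Define
$$\sigma(z)=\psi(z)\ \text{ for }z\le\ell/2,\qquad\sigma(z)=\rho(z-\ell)\ \text{ for }z>\ell/2.$$
Note that $\sigma\le\psi$ and $E\psi(Z)=a\psi(\ell)$.

*Step 1: a smooth majorant.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$. Put
$$f(s)=\chi(s/\ell)\{\psi(s)-\psi(\ell-s)/9\}\ \text{ for }s\le\ell,\qquad f(s)=L(s)\ \text{ for }s\ge\ell.$$
The expression in braces is nonnegative on $[\ell/4,\ell]$, and $L\le0$ on $(-\infty,\ell/2]$. It follows that
$$L_+\le f\le\psi-\sigma/9,$$
with $f=L_+$ on $\{0,\ell,2\ell,\ldots\}$. Since $\psi(\ell)\le\lambda\ell$, we also have $|f'|\le C\lambda$, and $f'$ is $C$-Lipschitz.

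It now suffices to prove $Ef(Z+T)\le Ef(Z^*+T)$ whenever $T$ is an independent sum of $m-1$ independent terms, each distributed as $Z$ or as $Z^*$.

For real $T$ define
$$g_T(z)=f(T)+f'(T)z+\gamma_T\psi(z),\qquad\gamma_T=\frac{f(T+\ell)-f(T)-f'(T)\ell}{\psi(\ell)},$$
and let $\Phi_T(z)=f(z+T)-g_T(z)$. Then $|\gamma_T|\le C$ and $\Phi_T(0)=\Phi_T(\ell)=0$. The moment conditions give $Eg_T(Z)=Eg_T(Z^*)$. Hence
$$Ef(Z+T)-Ef(Z^*+T)=E\Phi_T(Z).$$

*Step 2: pointwise bounds.* Let $d(T)$ be the distance from $T$ to $\ell\mathbb Z$. We claim that, for an absolute $\eta\in(0,1/8]$ and all real $z$,
$$\Phi_T(z)\le C\sigma(z)+C1_{\{z>\ell/8\}}\,\rho(d(T))\qquad\text{for all }T,\tag{6}$$
$$\Phi_T(z)\le-\sigma(z)/18+C1_{\{z>\ell/8\}}\,\rho(d(T))\qquad\text{for }|T|\le\eta\ell.\tag{7}$$
Write $v=z-\ell$.

For $z\le\ell/2$, (6) follows by Taylor expansion at $0$. For $z>\ell/2$, expansion at $\ell$ gives $\Phi_T(z)\le\kappa(T)v+C\rho(v)$, where
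$$\kappa(T)=f'(T+\ell)-f'(T)-\gamma_T\psi'(\ell).$$
The function $\kappa$ is bounded by $C$. It is $C$-Lipschitz, because $\gamma_T$ has Lipschitz constant at most $C\ell/\psi(\ell)$.

Moreover $\kappa$ vanishes on $\ell\mathbb Z$. At $T=0$ this holds because $g_0=\psi$ and $f'(\ell)=\psi'(\ell)$. At the other multiples of $\ell$, the function $f(\cdot+T)$ is on $[0,\ell]$ a linear combination of $1,z,e^{-z}$, and so equals $g_T$ there. Consequently
$$|\kappa(T)v|\le C\min(1,d(T))|v|\le C\rho(v)+C\rho(d(T)),$$
which proves (6).

Now let $|T|\le\eta\ell$. Then $d(T)=|T|$ and $g_T=\gamma_T\psi$, with $\gamma_T=f(\ell+T)/\psi(\ell)$ and $|\gamma_T-1|\le C|T|/\ell$. For $z\le\ell/8$ we get $\Phi_T(z)=-\gamma_T\psi(z)\le-\sigma(z)/2$ if $\eta$ is small. For $z>\ell/8$,
$$\Phi_T(z)-\Phi_0(z)=\int_0^T\{f'(z+s)-f'(\ell+s)\}\,ds-(\gamma_T-1)\{\psi(z)-\psi(\ell)\}.$$
Use $|\psi(z)-\psi(\ell)|\le\lambda|v|+C\rho(v)$, and separate the cases $|v|\ge1$ and $|v|<1$. This bounds the right side by
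$$C|T|\min(|v|,1)+C\eta\rho(v).$$
Separating the cases $|T|\le\eta|v|$ and $|T|>\eta|v|$ bounds it further by $C\eta\rho(v)+C\rho(T)/\eta$. Finally, $\Phi_0\le-\sigma/9$, and $\rho(v)\le C\sigma(z)$ for $z>\ell/8$. So (7) holds for a sufficiently small $\eta$, which we now fix.

*Step 3: expectations.* Write $\bar\sigma=E\sigma(Z)$. By the moment conditions, $E\psi(T)=E\psi(\ell N)$, where $N$ is binomial $(m-1,a)$. This is at most $\psi(\ell)EN^2\le2\delta\psi(\ell)$. Markov's inequality gives
$$P(|T|>\eta\ell)\le C\delta,\qquad P(Z>\ell/8)\le64a.\tag{8}$$
We next show that
$$E\rho(d(T))\le Cm\bar\sigma.\tag{9}$$

Let $\xi=1_{\{Z>\ell/2\}}$, $\varepsilon=Z-\ell\xi$ and $b=E\xi$. Then $b\le4a$ and $\rho(\varepsilon)\le\sigma(Z)$. Also $d(T)$ is at most the absolute value of a sum of fewer than $m$ independent copies of $\varepsilon$. Adding the centered copies one at a time, and using the Taylor bound for $\rho$, we obtain
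$$E\rho(d(T))\le\rho(mE\varepsilon)+Cm\bar\sigma.$$
Now $E\varepsilon=(a-b)\ell$ and $(a-b)\psi(\ell)=E\{\psi(Z)-\psi(\ell\xi)\}$. Therefore
$$|E\varepsilon|\le C\bar\sigma/\lambda+2E(|\varepsilon|\xi).$$

We bound the two contributions separately. First, $\rho(m\bar\sigma/\lambda)\le m\bar\sigma$. This is clear for $\ell\ge1$, and for $\ell<1$ it follows from $m\bar\sigma\le\delta\psi(\ell)\le\ell^2$. Second, since $mb\le1$, Jensen's inequality gives
$$\rho\big(mE(|\varepsilon|\xi)\big)\le mE\{\rho(\varepsilon)\xi\}\le m\bar\sigma.$$
This proves (9).

Combining (6) to (9) with the independence of $Z$ and $T$ gives $E\Phi_T(Z)\le(-1/18+C\delta)\bar\sigma$. This is nonpositive when $\delta$ is below an absolute constant. $\square$

**Proof of Theorem 3.2.** Take $t_0=1-e^{-\delta_0}$. Put $a(s)=1-(1-s)^{1/m}$, so that $ma(t)\le\delta_0$. Let $a_0=a(p)$ and $J(s)=k(a(s),a_0)$. We first prove that, for $p<s\le t_0$,
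$$P^m(h)=p\ \text{ and }\ Q^m(h)\ge s\quad\Longrightarrow\quad K(Q,P)\ge J(s).\tag{10}$$

Suppose that $Q$ is equivalent to $P$ and $0<K(Q,P)<J(s)$. Choose $a\in(a_0,a(s))$ with $k(a,a_0)=K(Q,P)$. Put
$$r_0=\frac{1-a}{1-a_0},\qquad\ell=\log\frac a{a_0r_0},\qquad Z=\log\Big(\frac1{r_0}\frac{dQ}{dP}\Big).$$
Under $Q$ we have $EZ=a\ell$ and $Ee^{-Z}=r_0=1-a+ae^{-\ell}$. With $\theta=(e^\ell-1)r_0^m$, Lemma 3.1 gives
$$\ell Q^m(h)-\theta p=E\{hL(\Sigma)\}\le EL(\Sigma^*)_+=\ell\{1-(1-a)^m\}-\theta p.$$
Hence $Q^m(h)\le1-(1-a)^m<s$.

For a general $Q$ with $0<K(Q,P)<J(s)$, apply this to $(1-\epsilon)Q+\epsilon P$, whose relative entropy is at most $K(Q,P)$, and let $\epsilon\to0$. The case $Q=P$ is trivial. This proves (10).

To obtain a bound that is uniform in the kernel, we condition on a few observations, following the idea of Raghavendra and Tan (2012). Let $\alpha=P(U_n\ge t)>0$, and let $M$ be the conditional law of the sample given $U_n\ge t$. It is exchangeable and has a bounded density with respect to $P^n$.

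Under $M$, given $X_1,\ldots,X_j$, let $Q_j$ be the law of the next observation and $R_j$ the law of the next $m$ observations. Put $b_j=EK(Q_j,P)$. By exchangeability and convexity, $b_j$ is nondecreasing. The chain rule gives
$$\sum_{j<n}b_j=\log(1/\alpha),\qquad EK(R_j,Q_j^m)=\sum_{i<m}(b_{j+i}-b_j).$$

Fix an integer $r$ and a number $s\in(p,t)$. Put $b=\log(1/\alpha)/(n-r-m)$, so that $b_{r+m}\le b$. Summing the second identity over $j<r$ shows that some $j<r$ has $EK(R_j,Q_j^m)\le m^2b/r$.

Deleting $j$ observations lowers the $U$-statistic by at most $jm/n$. By exchangeability, $R_j(h)\ge t-rm/n$ almost surely. Suppose that $b\le J(t)$ and $rm/n\le(t-s)/2$. Then Pinsker's and Markov's inequalities give
$$M\big(Q_j^m(h)<s\big)\le\frac{2m^2J(t)}{r(t-s)^2}=:\epsilon_r.$$
By (10), $b\ge b_j\ge(1-\epsilon_r)J(s)$. This last bound also holds trivially if $b>J(t)$. Therefore
$$\limsup_{n\to\infty}n^{-1}\log\pi_n^{(m)}(p,t)\le-(1-\epsilon_r)J(s).$$
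Let $r\to\infty$ and then $s\uparrow t$. Since $J(t)\ge\Psi_m(p,t)$, comparison with (1) proves both equalities. $\square$

We have not computed $t_0$, and the argument does not reach the range in which the clique kernel should be extremal.

**Conjecture 3.1** *For every $m\ge3$ and $0<p<t\le1$, $n^{-1}\log\pi_n^{(m)}(p,t)\to-\Psi_m(p,t)$.*

As $p\to0$, the ratio $\Psi_m/\log(1/p)$ tends to $\min\{t^{1/m}/m,\ 1-(1-t)^{1/m}\}$. This inverts the tail bound for i.i.d. nonnegative sums that was conjectured by Łuczak, Mieczkowska and Šileikis (2017) and proved by Chi, Sun and Wang (2026). Their theorem supports the conjecture but is not used here.

### 3.3 $U$-empirical df's and statistical functionals

Now let $h$ be any real-valued kernel of degree two. Let $H$ be the df of $h(X_1,X_2)$, which need not be continuous. Let $\hat H_n$ be the empirical df of the $\binom n2$ values $h(X_i,X_j)$, $i<j$. In analogy with Berk and Jones (1979), define
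$$R_n=\sup_x\ \min\big\{\Psi(H(x),t):\ t\in[0,1],\ |t-\hat H_n(x)|\le1/n\big\}.$$
For a continuous weight $q:[0,1]\to[0,\infty)$, define
$$D_n=\sup_x|\hat H_n(x)-H(x)|\,q(H(x)).$$

**Theorem 3.3** *(i) For all $P$, $h$, $n\ge2$ and $s>0$, we have $P(R_n>s)\le5n^2e^{-ns}$.*

*(ii) For every $\epsilon>0$,*
$$\lim_{n\to\infty}n^{-1}\log\sup_{P,h}P(D_n\ge\epsilon)=-\gamma(\epsilon),$$
*where $\gamma(\epsilon)=\inf\{\Psi(p,t):\ p,t\in[0,1],\ |t-p|\,q(p)\ge\epsilon\}$.*

**Proof.** (i) Put $N=\binom n2$. If $R_n>s$, then the minimum in its definition exceeds $s$ at some $x$, and there $|\hat H_n(x)-H(x)|>1/n$.

Suppose first that $\hat H_n(x)=j/N>H(x)+1/n$, and put $t_j=j/N-1/n$. Then $x$ belongs to the nonrandom set
$$I_j=\{x':\ H(x')<t_j,\ \Psi(H(x'),t_j)>s\}.$$
This is a left half-line, because $\Psi(p,t)$ decreases in $p$ for $p<t$. So the $U$-statistic with kernel $1_{\{h\in I_j\}}$ is at least $t_j+1/n$.

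The mean of this kernel is $p'=\sup_{I_j}H$. If $p'=0$, the event has probability zero. Otherwise $p'<t_j$ and $\Psi(p',t_j)\ge s$ by continuity, and Theorem 3.1 bounds the probability by $5e^{-ns}$. Downward deviations are handled in the same way, using the events $\{h>x\}$. There are at most $2N$ cases in all.

(ii) The function $\Psi$ is lower semicontinuous on $[0,1]^2$. By compactness, $\gamma$ is left continuous, and the infimum is attained when it is finite. If $D_n\ge\epsilon$, then
$$R_n\ge\gamma\big(\epsilon-(1+\max q)/n\big).$$
So (i) gives the upper bound.

For the lower bound, let $(p,t)$ attain $\gamma(\epsilon)<\infty$. Then $0<p<1$ and $t\ne p$. Let $h_0$ be the clique or star kernel with mean $p$ that attains $\Psi(p,t)$, and take $h=1-h_0$. Then $H(0)=p$, and $\hat H_n(0)$ is the $U$-statistic of $h_0$. Theorem 3.1(ii), or its lower-tail form, completes the proof. $\square$

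Taking $s=n^{-1}\log(5n^2/\alpha)$ in part (i) gives a confidence band for $H$ of level $1-\alpha$, valid for every distribution and every kernel of degree two.

**Example 3.1** *$U$-quantiles.* Let $0<\beta<1$ and $0<H(x)<\beta-1/n$. Theorem 3.1 gives
$$P\big(\hat H_n^{-1}(\beta)\le x\big)\le5\exp\{-n\Psi(H(x),\beta-1/n)\}.$$
This covers the Hodges-Lehmann estimator, the Theil-Sen slope with i.i.d. pairs, and spread measures given by a quantile of $|X_i-X_j|$.

For the median, Lemma 2.1(a) shows that the optimal distribution-free exponent is $k\big(1/\sqrt2,\sqrt{1-H(x)}\big)$. When $H(x)=1/4$ this is about $0.086$, while Hoeffding's exponent is about $0.072$. $\square$

**Example 3.2** *The Kolmogorov-Smirnov statistic.* For $q\equiv1$,
$$\gamma(\epsilon)=\min\{k(x,y):\ |x^2-y^2|\ge\epsilon\}.$$
As $\epsilon\to0$, this is asymptotic to
$$\frac{\epsilon^2}{8\max_yy^3(1-y)}=\frac{32}{27}\,\epsilon^2.$$
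The corresponding expression is $2\epsilon^2$ for the classical empirical df, and the block method gives $\epsilon^2$ in degree two. The least favorable points are asymptotically those with $H(x)=7/16$ or $9/16$. $\square$
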